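# Small Steps Do Not Always Favor Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

On noiseless quadratic problems with a small step size, the expected iterate of stochastic gradient descent converges at least as fast under random reshuffling as under with-replacement sampling. We ask whether this is also true of the iterate one actually computes, and show that it is not. We construct a fixed, well-conditioned problem with three examples on which, at every sufficiently small step size, with-replacement sampling almost surely converges faster than random reshuffling, and faster than any other sequence of permutations. We also locate the boundary between the two behaviors: to second order in the step size, random reshuffling is never worse in $p$th moment if and only if $p\ge1$. Both results rest on a proof that a symmetric linear system can be stabilized by symmetric Stratonovich noise.

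## 1 Introduction

Stochastic gradient descent (SGD) can draw its training examples independently, or it can visit them in a fresh random order in each epoch. The second method, *random reshuffling*, is usually expected to be faster. The cleanest place to test this is a noiseless quadratic problem, with losses $f_i(w)=\frac12w^\top H_iw$, where a step of size $\alpha$ multiplies the iterate by $I-\alpha H_i$.

De Sa [4] showed that reshuffling can lose on such problems, but also that small steps restore its advantage. Call a problem *non-trivial* if the $H_i$ share no eigenvalue/eigenvector pair. By Corollary 1 of [4], on a non-trivial problem with $\alpha_k\|H_i\|<1$, $\alpha_k\to0$ and $\sum\alpha_k^2=\infty$,

$$\frac{\|\mathbf E[w_k^{\rm rr}]\|}{\|\mathbf E[w_k^{\rm wr}]\|}\to0\qquad\text{for almost every }w_0,\tag{1}$$

where rr denotes reshuffling and wr denotes with-replacement sampling. Later work found a step-size threshold, depending only on the number of examples and the smoothness constant, below which the expected epoch matrix of reshuffling never has the larger norm [13, 15].

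These results concern an average over runs, which can behave very differently from one run. For instance, if the $H_i$ commute, the two methods have exactly the same almost-sure rate, even when their expected iterates do not. Section 5 of [4] does give a problem on which a single run of reshuffling loses. That example needs a step large enough to make the update matrices singular, so that one product of them is exactly zero. This leaves a natural question.

**Question.** *If the step size is small enough, does a single run of random reshuffling almost surely converge at least as fast as a single run of with-replacement SGD?*

We show that the answer is no. The paper is organized as follows.

- In Section 2, we construct a symmetric linear system that is stabilized by symmetric noise.
- In Section 3, we turn it into a fixed learning problem on which with-replacement sampling almost surely wins at all small step sizes. On this problem (1) holds, yet $\|w_k^{\rm rr}\|/\|w_k^{\rm wr}\|\to\infty$ almost surely.
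- In Section 4, we show that the small-step comparison holds for $p$th moments exactly when $p\ge1$.
- In Section 5, we show that the answer is yes for a generic problem, below a step-size threshold that cannot be made uniform.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the all-ones vector, and $\oplus$ for the direct sum. A *problem* is a tuple of symmetric $d\times d$ matrices $0\preceq H_1,\dots,H_n\preceq LI$ whose mean $\bar H$ has smallest eigenvalue $\mu>0$.

Epoch $k$ consists of $n$ steps of size $\alpha_k\in(0,1/L)$. The iterate after $k$ epochs is $w_k^{\rm wr}$ if the indices are independent and uniform. It is $w_k^\sigma$ if the epochs follow a sequence of permutations $\sigma=(\sigma_1,\sigma_2,\dots)$, and $w_k^{\rm rr}$ if these permutations are independent and uniform.

For a constant step size, write $w_k=\Pi_kw_0$ and define the rates

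$$\gamma_p=\lim_{k\to\infty}\frac{\log\mathbf E\|\Pi_k\|^p}{pnk}\quad(p>0),\qquad\gamma_0=\lim_{k\to\infty}\frac{\mathbf E\log\|\Pi_k\|}{nk}.$$

The limits exist by subadditivity and are nondecreasing in $p$. A smaller rate means faster convergence. By the Furstenberg–Kesten theorem [8], $\gamma_0$ is also the almost-sure limit of $(nk)^{-1}\log\|\Pi_k\|$.

### 1.2 Related Work

Recht and Ré [16] conjectured a noncommutative arithmetic-geometric mean inequality under which reshuffling would always be at least as good in expectation. It holds for $n\le3$ [16, 18] and fails for $n=5$ [4, 12]. Yun et al. [17] conjectured that it holds for small steps. Peng [15] proved this for $\alpha L\le1/(4n^2+1)$, and X. Liu [13] showed that the optimal threshold has order $n^{-1/2}$. Z. Liu [14] showed that reshuffling dominates in worst-case rates over smooth convex problems. Our example has $n=3$ and arbitrarily small $\alpha$, so it lies inside the range of all these positive results. Almost-sure stability of with-replacement SGD is studied by Ziyin et al. [19].

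Arnold et al. [1] stabilized linear systems using *skew-symmetric* noise. This is unavailable to us because Hessians are symmetric. We instead use an effect discovered by Derrida and Hilhorst [6] and established rigorously in [2, 9]: weak coupling to a coordinate with heavy multiplicative tails, of the kind studied by Kesten [10], changes a Lyapunov exponent by a fractional power of the coupling. In those works the matrices have positive entries and the exponent increases. Our main task is to reverse this sign while keeping the matrices symmetric.

To do so we use the regular simplex that appears in [4], together with the failure of local convexity of $L^b$ for $b<1$ [3]. Our renewal estimate is in the spirit of the fractional moment method of Derrida et al. [5]. The passage to SGD uses the converse Lyapunov function of Khasminskii [11].

## 2 Constructing a Stabilizing Symmetric Noise

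Let $S$ and $X$ be symmetric matrices, let $B$ be a two-sided scalar Brownian motion, and consider

$$dW=SW\,dt+XW\circ dB,\qquad W(0)=I.\tag{2}$$

In Itô form the drift matrix is $\tilde S=S+X^2/2$. With-replacement sampling will follow (2). A permutation cancels the noise within each epoch, so it will follow $dW=SW\,dt$. We therefore want the noise to improve on $\lambda_{\max}(S)$.

**Theorem 1** (Stabilization by Symmetric Noise)**.** *For every $p\in(0,1)$ there are real symmetric matrices $S,X$ with $\lambda_{\max}(S)=0$, and a time $t_0>0$, such that $\mathbf E\|W(t_0)\|^p<1$.*

This is impossible for $p\ge1$, because $\|\mathbf EW(t)\|=\|e^{t\tilde S}\|\ge1$.

### 2.1 The Matrices

We use one *slow* coordinate $e_0$, a bank of $J$ *filters*, and an $m$-dimensional *amplifier*:

$$S=\begin{bmatrix}0&\delta\mathbf 1^\top&0\\ \delta\mathbf 1&-\operatorname{diag}(\lambda_j)&\theta V^\top\\0&\theta V&-\kappa I_m\end{bmatrix},\qquad X=0\oplus\operatorname{diag}(\beta_j)\oplus I_m.\tag{3}$$

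Here $V\in\mathbb R^{m\times J}$ has columns $V_j$, and $\lambda_j>\beta_j^2$. Put $\varepsilon=\delta^2\theta^2$ and $\xi(t)=B_t-\kappa t$. Define the square-integrable random vectors

$$x(u)=\sum_jV_j\int_{-\infty}^ue^{\beta_j(B_u-B_s)-\lambda_j(u-s)}ds,\qquad y(t)=\sum_jV_j\int_t^\infty e^{\beta_j(B_s-B_t)-\lambda_j(s-t)}ds.$$

The idea is as follows. A signal that leaves $e_0$ and stays in the amplifier from time $u$ to time $t$ comes back multiplied by $\varepsilon e^{\xi(t)-\xi(u)}y(t)^\top x(u)$. Symmetry forces the independent vectors $x(u)$ and $y(t)$ to have the same law, so this feedback has nonnegative mean.

However, two independent random vertices of a suitably scaled regular simplex have inner product $-1$ with probability $1-1/m$. A fractional moment barely notices the exceptional event. Our first lemma says that the filters can imitate these vertices. Write $R(u,t)=1+y(t)^\top x(u)$ and $I_i=[i-1,i]$.

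**Lemma 1** (Negative Feedback)**.** *For any $b\in(0,1)$ and $\eta>0$, we can choose $m,J,V,\beta_j,\lambda_j$ so that, for all integers $i<j$,*

$$\mathbf E\Big(\int_{I_i}\int_{I_j}|R(u,t)|\,dt\,du\Big)^b\le\eta.$$

The filters also return a positive feedback of order $\delta^2$, which is much larger than $\varepsilon$. The amplifier overcomes this. Its gain has a tail exponent close to some $a<1$, which raises the effect of the negative feedback to roughly $\varepsilon^a$.

### 2.2 Choosing the Parameters

Define

$$\chi(s)=(1+s)^p-1\quad(s\ge0),\qquad\psi(s)=\max\big(|1+s|,\tfrac12\big)^p-1\quad(s\in\mathbb R).$$

The function $\chi$ is concave and subadditive, and $\chi(s)\le s$. Concavity also gives

$$(A+s)^p-A^p\le2^k\chi(s)\quad\text{for }A\ge2^{-k},\ s\ge0,\qquad\psi(s+s')\le\psi(s)+2\chi(|s'|).\tag{4}$$

For $a\in(p,1)$ let $\Psi(z)=\int_0^z\psi(-s)s^{-1-a}ds$. The function $\psi(-s)$ is at most $-ps$ on $[0,\frac12]$, is nonpositive on $[0,2]$, and lies in $[0,s^p]$ for $s\ge2$. Hence

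$$\Psi(\infty)\le-\frac{p\,2^{a-1}}{1-a}+\frac{2^{p-a}}{a-p}.$$

Fix $a$ close enough to $1$ that this is at most $-1$. Then

$$\Psi\le0\text{ on }(0,\infty),\qquad\Psi\le-1\text{ on }[2,\infty).\tag{5}$$

Set $b=(1+a)/2$ and take the filters of Lemma 1, with $\eta$ to be chosen. For a large integer $\ell$, set

$$T=\ell^4,\qquad\kappa=\frac a2+\frac1{a\ell},\qquad\theta=T^{-10/a},\qquad\varepsilon_0=\theta^{4/(1-a)}.$$

With this choice $\mathbf Ee^{a\xi(t)}=e^{-t/\ell}$. The remaining parameter is $\varepsilon\in(0,\varepsilon_0]$, which determines $\delta\le\theta$. In this section and Appendix A, the constants $c_1,c_2,c_3$ depend only on $p$ and $a$. Constants $C$ may also depend on the filters, but never on $\ell$ or $\varepsilon$.

The total gain of the amplifier over $[0,T]$ is

$$Z=\iint_{0<u<t<T}e^{\xi(t)-\xi(u)}\,du\,dt.$$

**Lemma 2** (Heavy Tail)**.** *There is $c_1>0$ such that $\mathbf E[Z^a;\,Z\ge e^{\ell/2}]\ge c_1T\ell$ for all large $\ell$.*

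Let $M_k=W(kT)W((k-1)T)^{-1}$. These matrices are i.i.d. Put $Q=I-e_0e_0^\top$ and

$$\Gamma_1=e_0^\top M_1e_0-1,\qquad\Gamma_k=e_0^\top M_kQM_{k-1}Q\cdots QM_1e_0\quad(k\ge2).$$

**Lemma 3** (Error Terms)**.** *For all large $\ell$ there are random variables $U_k,F_k\ge0$, not depending on $\varepsilon$, with*

$$\mathbf EF_k\le4^{-k},\qquad\sum_{k\ge1}2^k\,\mathbf EU_k^a\le c_2\eta^{a/b}T\ell+CT,$$

*such that for all $\varepsilon\in(0,\varepsilon_0]$ we have $\mathbf E\|QM_1Q\|^p<1$ and*

$$|\Gamma_1+\varepsilon Z|\le\varepsilon U_1+\varepsilon\theta^{-4}F_1,\qquad|\Gamma_k|\le\varepsilon U_k+\varepsilon\theta^{-4}F_k\quad(k\ge2).$$

**Lemma 4** (Renewal Criterion)**.** *If $\mathbf E\|QM_1Q\|^p<1$ and*

$$\Delta:=\mathbf E\psi(\Gamma_1)+\sum_{k\ge2}2^k\,\mathbf E\chi(|\Gamma_k|)<0,$$

*then $\mathbf E\|W(NT)\|^p\to0$ as $N\to\infty$.*

The four lemmas are proved in Appendix A. To combine them, we average over $\varepsilon$.

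*Proof of Theorem 1.* By (4) and Lemma 3,

$$\Delta\le\mathbf E\psi(-\varepsilon Z)+\sum_{k\ge1}2^k\,\mathbf E\chi(\varepsilon U_k)+\varepsilon\theta^{-4}.$$

Integrate the right side against $\varepsilon^{-1-a}d\varepsilon$ over $(0,\varepsilon_0]$. Since $p<a<1$, we have $\int_0^\infty\chi(\varepsilon s)\varepsilon^{-1-a}d\varepsilon=c_3s^a$ with $c_3<\infty$. This also justifies Fubini's theorem in the first term, because $|\psi(-s)|\le2\chi(s)$.

The first term integrates to $\mathbf E[Z^a\Psi(\varepsilon_0Z)]$. As $\varepsilon_0$ is a fixed power of $\ell$, we have $\varepsilon_0e^{\ell/2}\ge2$ for large $\ell$. By (5) and Lemmas 2 and 3, the whole integral is then at most

$$-c_1T\ell+c_3\big(c_2\eta^{a/b}T\ell+CT\big)+\frac1{1-a}.$$

Choose $\eta$ so that $c_2c_3\eta^{a/b}\le c_1/2$. This fixes the filters and $C$. For large $\ell$ the integral is negative, so $\Delta<0$ for some $\varepsilon$, and Lemma 4 provides $t_0$.

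Finally, $\lambda_{\max}(S)\ge e_0^\top Se_0=0$. Replacing $S$ by $S-\lambda_{\max}(S)I$ can only shrink $W(t_0)$. $\square$

## 3 A Learning Problem on Which Every Shuffle Loses

We now answer the Question. The problem below is chosen before the step sizes are.

**Theorem 2.** *There is a dimension $d$ with the following property. For every $n\ge3$ there is a non-trivial problem with $\bar H=I$, with all $H_i$ as close to $I$ as desired, and there are $c',\alpha_0>0$, such that the following holds. Suppose $\limsup\alpha_k<\alpha_0$ and $\sum\alpha_k^2=\infty$. Then for every sequence of permutations $\sigma$ and almost every $w_0$, almost surely*

$$\frac{\|w_k^{\rm wr}\|}{\|w_k^\sigma\|}\le\exp\Big(-c'\sum_{j\le k}\alpha_j^2\Big)\qquad\text{for all large }k.$$

*The same holds with $w_k^{\rm rr}$ in place of $w_k^\sigma$, under any coupling of the two algorithms.*

For a constant step $\alpha<\alpha_0$, this gives $\gamma_0^{\rm wr}\le\gamma_0^{\rm rr}-c'\alpha^2/n$. The margin has the same order as the one that Theorem 1 of [4] gives to reshuffling in expectation. For $\alpha_k$ proportional to $k^{-1/2}$, both (1) and Theorem 2 apply, so taking expectations reverses the comparison.

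The proof uses one more lemma. Fix $p,S,X$ from Theorem 1, and $q\in\mathbb R^n$ with $\sum q_i=0$ and $\sum q_i^2=n$. Given $\zeta>0$, call a tuple of matrices *admissible at scale* $h\in(0,\zeta]$ if

$$A_i=I+hq_iX+h^2\tilde S+E_i,\qquad\|E_i\|\le\zeta h,\qquad\Big\|\sum_iE_i\Big\|\le\zeta h^2.$$

**Lemma 5.** *There are $\zeta,c,C>0$ such that the following holds. Let epoch $k$ multiply by matrices from a tuple admissible at scale $h_k$, producing iterates $v_k$. Suppose $s_k=n\sum_{j\le k}h_j^2\to\infty$.*

1. *With replacement, $\mathbf E\|v_k\|^p\le Ce^{-2pcs_k}\|v_0\|^p$. Almost surely, $\|v_k\|=O(e^{-2cs_k})$ for all $v_0$.*
2. *For each sequence of permutations, $\liminf e^{cs_k}\|v_k\|>0$ for all $v_0$ outside a proper subspace.*

Lemma 5 is proved in Appendix B. The remaining difficulty is that $I-\alpha H_i$ has no term of order $\alpha^2$. We create one by adding a large scalar fluctuation to the Hessians and then factoring it out.

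*Proof of Theorem 2.* Take $p=1/2$, $q_i=\sqrt2\cos(2\pi i/n)$ and $q_i'=\sqrt2\sin(2\pi i/n)$. For $n\ge3$ these vectors are orthogonal, sum to zero, and have squared norm $n$. Choose $K$ with $K^2>\|\tilde S\|$ and $\sqrt2\|\tilde S\|/K\le\zeta/2$. For any small $\rho>0$, set

$$H_i=I+\rho\Big(q_i'\big(KI-\tilde S/K\big)-q_iX\Big).$$

Then $\bar H=I$, so a shared eigenpair must have eigenvalue $1$. Weighting its equations by $q_i'$ and summing gives $(KI-\tilde S/K)u=0$, which forces $u=0$. Thus the problem is non-trivial.

With $h=\alpha\rho/(1-\alpha)$, we can factor

$$I-\alpha H_i=(1-\alpha)(1-hKq_i')\,A_i,\qquad A_i=I+\frac{h\,(q_iX+q_i'\tilde S/K)}{1-hKq_i'}.$$

Expanding the denominator gives

$$E_i=hq_i'\tilde S/K+h^2\big(Kq_iq_i'X+(q_i'^2-1)\tilde S\big)+O(h^3).$$

The displayed terms sum to zero over $i$, so the tuple is admissible for all $\alpha$ below some $\alpha_0$. The finitely many initial epochs in which larger steps occur act invertibly, and we may discard them.

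It remains to compare the scalar factors. In epoch $k$, the logarithm of their product under with-replacement sampling, minus the same quantity under a permutation, has mean zero and size $O(h_k)$. These differences are independent, and $\sum h_k^2/s_k^2<\infty$. By Kolmogorov's strong law their partial sums are almost surely $o(s_k)$.

Lemma 5 now bounds the ratio in the theorem by $e^{-cs_k+o(s_k)}$, and $h_k\ge\rho\alpha_k$. The statement for random $\sigma$ follows by Fubini's theorem. $\square$

## 4 Taking Moments into Account

The rates $\gamma_p$ interpolate between a typical run and an average over runs. It turns out that the small-step comparison changes exactly at $p=1$.

**Theorem 3** (Moment Threshold)**.**

1. *There is a universal constant $C$ such that, for every $p\ge1$, every problem, and every $\alpha$ with $n\alpha L\le1/2$,*
$$\gamma_p^{\rm rr}\le\gamma_p^{\rm wr}+Cn^2(\alpha L)^3.$$
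2. *For every $p\in[0,1)$ and $n\ge2$ there are $d,c',\alpha_0>0$ such that, for each $\alpha<\alpha_0$, a nonempty open set of $d$-dimensional problems with $\frac12I\prec H_i\prec\frac32I$ satisfies*
$$\gamma_p^{\rm rr}\ge\gamma_p^{\rm wr}+c'\alpha^2.$$

In the second part the problem may depend on $\alpha$. In exchange, two examples suffice.

*Proof.* For the first part, let $M$ be the epoch matrix of any permutation, and relabel so that the order is $1,\dots,n$. We have

$$\sum_{i>j}H_iH_j=\tfrac12(n\bar H)^2-\tfrac12\sum_iH_i^2+\Omega,$$

where $\Omega=\frac12\sum_{i>j}[H_i,H_j]$ is skew-symmetric. Comparing Taylor expansions gives

$$M=\exp\Big(-n\alpha\bar H-\frac{\alpha^2}2\sum_iH_i^2+\alpha^2\Omega\Big)+O\big((n\alpha L)^3\big)$$

with a universal constant. Since $\|e^A\|\le\exp\lambda_{\max}\big(\frac{A+A^\top}2\big)$, for all $p\ge0$ we obtain

$$\gamma_p^{\rm rr}\le-\lambda_{\min}\Big(\alpha\bar H+\frac{\alpha^2}{2n}\sum_iH_i^2\Big)+O\big(n^2(\alpha L)^3\big).\tag{6}$$

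As $\frac1n\sum H_i^2\succeq\bar H^2$, this is at most $\log(1-\alpha\mu)+O(n^2(\alpha L)^3)$. For $p\ge1$, Jensen's inequality gives $\mathbf E\|\Pi_k^{\rm wr}\|^p\ge\|\mathbf E\Pi_k^{\rm wr}\|^p$, so $\gamma_p^{\rm wr}\ge\log(1-\alpha\mu)$.

For the second part, first let $p>0$. Fix a small $\rho>0$, and put $h=\alpha\rho/(1-\alpha)$ and $H_i=I-\rho(q_iX+h\tilde S)$. Then $(I-\alpha H_i)/(1-\alpha)$ is admissible with $E_i=0$. It stays admissible if each $H_i$ moves by less than $\zeta\rho h/n$. Lemma 5 gives

$$\gamma_0^{\rm wr}\le\gamma_p^{\rm wr}\le\log(1-\alpha)-2ch^2,\qquad\gamma_p^{\rm rr}\ge\gamma_0^{\rm rr}\ge\log(1-\alpha)-ch^2.$$

These inequalities also cover $p=0$. $\square$

## 5 Random Reshuffling Does Win on a Generic Problem

In Theorem 2, the smallest eigenvalue of $\bar H$ is repeated. Any fixed problem with a margin of order $\alpha^2$ must have this feature.

**Theorem 4.** *Fix a problem for which $\mu$ is a simple eigenvalue of $\bar H$, with unit eigenvector $u$. Then, as $\alpha\to0$,*

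$$\gamma_0^{\rm wr}-\gamma_0^{\rm rr}\ge\frac{\alpha^2}{2n}\sum_{i=1}^n\|(I-uu^\top)H_iu\|^2-o(\alpha^2).$$

The proof is in Appendix C. The sum is positive unless $u$ is an eigenvector of every $H_i$. So for $n,d\ge2$, reshuffling almost surely wins on a generic problem once $\alpha$ is small enough.

The open sets of Theorem 3 contain generic problems. Therefore, in sufficiently high dimension, "small enough" cannot be specified in terms of $n$, $d$, $L$ and a lower bound on $\mu$.

## 6 Conclusion

Small steps guarantee an advantage for random reshuffling in expectation, but they do not guarantee one for a single run, or for any moment of order below one. On one well-conditioned problem with three examples, independent sampling almost surely beats every sequence of permutations at all small step sizes.

Our construction makes no claim about typical learning tasks. The filters come from an approximation argument, we have not bounded the dimension, and the constant in the margin is extremely small. We do not know the least dimension in which Theorem 2 holds, or whether it can hold with rank-one Hessians.

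## A Proofs of the Lemmas in Section 2

### A.1 Proof of Lemma 1

We first show that every square-integrable function of $B_1$ lies in the $L^2$-closed span of the variables

$$\int_0^\infty e^{\beta B_s-\lambda s}ds,\qquad\lambda>\beta^2.$$

Suppose $G\in L^2$ is orthogonal to all of them. For each $\beta$, the function $s\mapsto\mathbf E[Ge^{\beta B_s}]$ is continuous and $O(e^{\beta^2s})$. Its Laplace transform vanishes for $\lambda>\beta^2$, so the function is zero. In particular $\mathbf E[Ge^{\beta B_1}]=0$ for all $\beta$. Hence $\mathbf E[G\mid B_1]=0$, which proves the claim.

Let $v_1,\dots,v_m$ be the columns of $\sqrt m\,(I_m-\mathbf 1\mathbf 1^\top/m)$. Then $1+v_k^\top v_{k'}$ equals $m$ if $k=k'$ and $0$ otherwise. Split $\mathbb R$ into $m$ intervals of equal standard Gaussian measure, and let $f$ equal $v_k$ on the $k$th. Put

$$x^\circ(u)=f\Big(\frac{B_u-B_{u-\tau}}{\sqrt\tau}\Big),\qquad y^\circ(t)=f\Big(\frac{B_{t+\tau}-B_t}{\sqrt\tau}\Big).$$

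Fix $\zeta>0$. Since $f$ is bounded and almost everywhere continuous, we can choose $\tau$ so large that $\|x^\circ(u)-x^\circ(u')\|_{L^2}\le\zeta$ whenever $|u-u'|\le1$. The same then holds for $y^\circ$.

Apply the claim to each coordinate of $f$, with time $\tau$ in place of time $1$. Both $(B_u-B_{u-s})_{s\ge0}$ and $(B_{t+s}-B_t)_{s\ge0}$ are standard Brownian motions. So a single choice of filters gives $\|x(u)-x^\circ(u)\|_{L^2}\le\zeta$ and $\|y(t)-y^\circ(t)\|_{L^2}\le\zeta$ for all $u,t$.

For $i<j$, let $R^\circ=1+y^\circ(j-1)^\top x^\circ(i)$. The two vectors are independent, so $\mathbf E|R^\circ|^b=m^{b-1}$. By Cauchy–Schwarz, $\mathbf E|R(u,t)-R^\circ|\le4\zeta(\sqrt m+\zeta)$ on $I_i\times I_j$. Subadditivity and Jensen's inequality bound the quantity in the lemma by

$$m^{b-1}+\big(4\zeta(\sqrt m+\zeta)\big)^b.$$

Choose $m$ large and then $\zeta$ small. $\square$

### A.2 Proof of Lemma 2

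Here $c>0$ depends only on $a$. For large $\ell$ we have $\kappa\in[a/2,1]$. Fix $z\in[\ell/2,\ell]$, and let $\mathcal G_0$ be the event that

- $|\xi|\le1/2$ on $[0,1]$;
- $\xi$ first reaches $z+1$ at a time $\tau\le T/2-1$, before it reaches $-1$;
- $\xi$ stays within $1/2$ of $z+1$ on $[\tau,\tau+1]$.

On this event, the region $u\in[0,1]$, $t\in[\tau,\tau+1]$ contributes at least $e^z$ to $Z$. We claim that

$$ce^{-2\kappa z}\le\mathbf P(\mathcal G_0)\le e^{-2\kappa z}.$$

The upper bound is $\mathbf P(\sup_{t\ge0}\xi(t)\ge z)$. For the lower bound, the first and third conditions each cost a constant factor. Given $\xi(1)$, Girsanov's theorem shows that the probability of the second is $e^{-2\kappa(z+1-\xi(1))}$ times its probability under drift $+\kappa$. Under that drift, the chance of ever reaching $-1$ is at most $e^{-a/2}$. The chance of missing the deadline is $O(\ell/T)$, by Markov's inequality. This proves the claim.

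Let $\tau_j$ be the first time $t\ge0$ at which $\xi(t)=-j$. Let $\mathcal G_j$ be the event $\mathcal G_0$ for the process $\xi(\tau_j+\cdot)+j$. It is determined by time $\tau_{j+1}$ and is independent of the past at $\tau_j$.

Take $N=\lfloor\kappa T/8\rfloor$. Since $\mathbf E\tau_N=N/\kappa$, we have $\mathbf P(\tau_N>T/2)\le1/4$. Also $N\mathbf P(\mathcal G_0)\le1/4$ for large $\ell$. Summing over the first $j<N$ for which $\mathcal G_j$ occurs, and requiring $\tau_j\le T/2$, gives

$$\mathbf P(Z\ge e^z)\ge\tfrac12N\,\mathbf P(\mathcal G_0)\ge cTe^{-2\kappa z}.$$

Since $(2\kappa-a)z\le2/a$,

$$\mathbf E[Z^a;Z\ge e^{\ell/2}]\ge\int_{\ell/2}^{\ell}ae^{az}\,\mathbf P(Z\ge e^z)\,dz\ge c_1T\ell.\qquad\square$$

### A.3 Proof of Lemma 3

**Path expansion.** Let $d=1+J+m$. Since $X$ is diagonal, variation of constants gives the pathwise absolutely convergent series

$$W(t)_{i'i}=\sum_{r\ge0}\ \sum_{i=i_0,\dots,i_r=i'}\ \prod_{j=1}^rS_{i_ji_{j-1}}\int_{0<t_1<\dots<t_r<t}\ \prod_{j=0}^re^{X_{i_ji_j}(B_{t_{j+1}}-B_{t_j})+S_{i_ji_j}(t_{j+1}-t_j)}\,dt_1\cdots dt_r.$$

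Here consecutive states are distinct, $t_0=0$ and $t_{r+1}=t$.

A *path* $\pi$ specifies the states and the unit cell $I_i$ in which each jump occurs. Its contribution is $\delta^{r'}\theta^{r-r'}w(\pi)$, where $r'$ counts the jumps into or out of state $0$. The weight $w(\pi)$ does not depend on $\delta$. It is a product of entries of $V$ and of independent nonnegative factors, one per cell. For large $\ell$, these factors have the following properties.

- A cell containing jumps has a factor with mean at most $e^{1/2}$, since $S_{ii}+X_{ii}^2/2\le1/2$.
- A jump-free cell in state $0$ has factor $1$.
- A jump-free cell in any other state has a factor with $a$th moment at most $e^{-1/\ell}$. In a filter state, its mean obeys the same bound.

So if $\pi$ spends $\nu$ jump-free cells outside state $0$, then

$$\mathbf E|w(\pi)|^a\le\omega(\pi):=C^re^{-\nu/\ell}.\tag{7}$$

If $\pi$ avoids the amplifier, then also $\mathbf E|w(\pi)|\le\omega(\pi)$.

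In a block of length $T$, at most $(dT)^r$ paths with $r$ jumps leave a given state. Summing over paths from that state, other than the constant path at $0$, we get for large $\ell$

$$\sum_\pi T^{-2r}\omega(\pi)\le e^{-T/\ell}+\sum_{r\ge1}(Cd/T)^r\le\frac1{4d}.\tag{8}$$

Since $\delta\le\theta$ and $\theta^a\le T^{-2}$, this gives $\mathbf E\|QM_1Q\|^a\le1/4$. Hence $\mathbf E\|QM_1Q\|^p<1$.

The paths contributing to $\Gamma_k$ are the nonconstant paths from $0$ to $0$ on $[0,kT]$ that are outside state $0$ at times $T,\dots,(k-1)T$. Each has $r'\ge2$, and none rests at $0$ for a whole block. By (8), the sum of $T^{-2r}\omega(\pi)$ over them is at most $4^{-k}$. We divide them into three classes.

**Paths avoiding the amplifier.** Here $\delta^r\le\varepsilon\theta^{-4}\theta^r$. Let $F_k=\sum\theta^r|w(\pi)|$ over this class. Then $\mathbf EF_k\le4^{-k}$.

**Paths visiting the amplifier, with $r\ge5$.** Here $\delta^{r'}\theta^{r-r'}\le\varepsilon\theta^{r-4}\le\varepsilon\theta^{r/5}$. Let $Y_k'=\sum\theta^{r/5}|w(\pi)|$ over this class. Since $\theta^{a/5}=T^{-2}$, we have $\mathbf E(Y_k')^a\le4^{-k}$.

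**Excursions.** The remaining paths visit state $0$, a filter, the amplifier, a filter, and state $0$, in that order. Write their total contribution as $\varepsilon Y_k$.

Consider an excursion anywhere on the time axis whose first and last jumps are $s$ cells apart. By (7), $\mathbf E|w(\pi)|^a\le Ce^{-s/\ell}$. At most $C(s+1)^3$ such excursions straddle a given integer time, and

$$\sum_{s\ge0}(s+1)^3e^{-s/(2\ell)}\le C\ell^4=CT.\tag{9}$$

For $k\ge2$, each excursion in $Y_k$ straddles $T$ and has $s\ge(k-2)T$. Therefore

$$\mathbf E|Y_k|^a\le CTe^{-(k-2)T/(2\ell)}\le CT4^{-k}.$$

For $k=1$, compare $Y_1$ with

$$Y^*=\iint_{0<u<t<T}e^{\xi(t)-\xi(u)}\,y(t)^\top x(u)\,du\,dt.$$

This is the sum of the weights of all excursions whose two middle jumps lie in $[0,T]$. Those missing from $Y_1$ straddle $0$ or $T$, so (9) gives $\mathbf E|Y^*-Y_1|^a\le CT$. Moreover,

$$Y^*+Z=\iint_{0<u<t<T}e^{\xi(t)-\xi(u)}R(u,t)\,du\,dt.$$

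Split this integral into the regions $I_i\times I_j$. For $i=j$ the mean absolute value is at most $C$, since $R(u,t)$ is independent of $\xi(t)-\xi(u)$. For $i<j$ the absolute value is at most

$$e^{\xi(j-1)-\xi(i)}\cdot e^{o_i+o_j}\int_{I_i}\int_{I_j}|R(u,t)|\,dt\,du,$$

where $o_i$ is the oscillation of $B$ on $I_i$.

The first factor uses only increments of $B$ in $[i,j-1]$, and the rest uses only increments outside that interval. The first factor has $a$th moment $e^{-(j-1-i)/\ell}$. By Hölder's inequality and Lemma 1, the rest has $a$th moment at most $\eta^{a/b}$ times a constant depending only on $a$. Summing over $i,j$ and including $Y^*-Y_1$ gives

$$\mathbf E|Y_1+Z|^a\le\tfrac12c_2\eta^{a/b}T\ell+CT.$$

The lemma follows with $U_1=|Y_1+Z|+Y_1'$ and $U_k=|Y_k|+Y_k'$ for $k\ge2$. $\square$

### A.4 Proof of Lemma 4

Let $D_N=e_0^\top M_N\cdots M_1e_0$, and let $\Gamma_{k,N}$ be the copy of $\Gamma_k$ built from $M_{N-k+1},\dots,M_N$. Insert $I=e_0e_0^\top+Q$ between the factors, and group the terms by the last occurrence of $e_0e_0^\top$. This gives $D_0=1$ and

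$$D_N=(1+\Gamma_{1,N})D_{N-1}+\sum_{k=2}^N\Gamma_{k,N}D_{N-k}.$$

Thus $|D_N|\le G_N$, where $G_0=1$ and

$$G_N=\max\big(|1+\Gamma_{1,N}|,\tfrac12\big)G_{N-1}+\sum_{k=2}^N|\Gamma_{k,N}|\,G_{N-k}.$$

Since $G_j\ge G_{j-1}/2$, the first term is at least $2^{-k}G_{N-k}$ for each $k$. Adding the other terms one at a time and using (4),

$$G_N^p\le\big(1+\psi(\Gamma_{1,N})\big)G_{N-1}^p+\sum_{k=2}^N2^k\chi(|\Gamma_{k,N}|)\,G_{N-k}^p.$$

The two factors in each term are independent. So $g_N=\mathbf EG_N^p$ satisfies a renewal inequality with nonnegative coefficients of total mass $1+\Delta<1$. It follows that $\sum_Ng_N<\infty$.

For the full matrix, insert $e_0e_0^\top+Q$ at both ends as well, and group by the first and last occurrences of $e_0e_0^\top$. Put $\varrho=\mathbf E\|QM_1Q\|^p$, $u_0=1$, and $u_k=\varrho^{k-1}\mathbf E\|M_1\|^p$. Subadditivity and independence give

$$\mathbf E\|W(NT)\|^p\le\varrho^N+\sum_{0\le i\le j\le N}u_{N-j}\,g_{j-i}\,u_i.$$

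The last term is a convolution of summable sequences, so it tends to zero. $\square$

## B Proof of Lemma 5

**With replacement.** Let $\Phi(v)=\int_0^{t_0}\mathbf E\|W(t)v\|^pdt$. Both $W(t)$ and its inverse solve linear stochastic differential equations, so all their moments are bounded on bounded intervals. Hence $\Phi$ is smooth and positive away from $0$. It is also homogeneous of degree $p$.

The Markov property gives $\mathbf E\Phi(W(s)v)=\int_s^{t_0+s}\mathbf E\|W(t)v\|^pdt$. Differentiating at $s=0$ with Itô's formula, and using Theorem 1,

$$\mathcal L\Phi(v):=\nabla\Phi(v)^\top\tilde Sv+\tfrac12(Xv)^\top\nabla^2\Phi(v)Xv=\mathbf E\|W(t_0)v\|^p-\|v\|^p\le-4pc\,\Phi(v)$$

for some $c>0$. For an admissible tuple and small $\zeta$, Taylor's theorem and homogeneity give

$$\frac1n\sum_i\Phi(A_iv)=\Phi(v)+h^2\mathcal L\Phi(v)+O(\zeta h^2)\Phi(v)\le e^{-2pch^2}\Phi(v).$$

So $e^{2pcs_k}\Phi(v_k)$ is a nonnegative supermartingale. It has bounded mean and is almost surely bounded. Applying this to a basis of initial vectors proves the first part.

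**Permutations.** In any order, $\sum_{i>j}q_iq_j=-n/2$. With $t=nh^2$, every epoch matrix therefore equals

$$I+t\tilde S-\tfrac t2X^2+O(\zeta h^2)=I+t(S+E),\qquad\|E\|\le\epsilon=O(\zeta).$$

Choose $g>0$ with $S\preceq-gI$ on $(\ker S)^\perp$, and take $\zeta$ small enough that $4\epsilon\le\min(c,g/2)$ and $t\|S\|\le1$. Split $v=v'+v''$ with $v'\in\ker S$ and $v''\perp\ker S$. After one epoch,

$$\|v_+'\|\ge\|v'\|-t\epsilon(\|v'\|+\|v''\|),\qquad\|v_+''\|\le(1-tg)\|v''\|+t\epsilon(\|v'\|+\|v''\|).$$

It follows that the cone $\|v''\|\le\|v'\|$ is invariant, and that inside it $\|v_+'\|\ge e^{-t\min(c,g/2)}\|v'\|$. The epoch matrices are invertible, so every nonzero orbit that enters the cone satisfies the claim.

An orbit that never enters the cone has $\|v_+''\|\le(1-3gt/4)\|v''\|$ in every epoch. Its initial vector thus lies in the subspace $\{v_0:e^{gs_k/2}v_k\to0\}$. This subspace is proper, because it contains no nonzero vector of $\ker S$. $\square$

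## C Proof of Theorem 4

By (6) and first-order perturbation of a simple eigenvalue,

$$\gamma_0^{\rm rr}\le-\alpha\mu-\frac{\alpha^2}{2n}\sum_i\|H_iu\|^2+O(\alpha^3).$$

It therefore suffices to prove

$$\gamma_0^{\rm wr}\ge-\alpha\mu-\frac{\alpha^2}{2n}\sum_i(u^\top H_iu)^2-o(\alpha^2).\tag{10}$$

Restrict to the smallest subspace that contains $u$ and is invariant under all the $H_i$. This can only decrease $\gamma_0^{\rm wr}$. Write $I-\alpha H_i=(1-\alpha\mu)A_i$, where $A_i=I-hG_i$, $G_i=H_i-\mu I$ and $h=\alpha/(1-\alpha\mu)$.

Following Furstenberg [7], let $\nu$ be a stationary law of the chain $x\mapsto A_ix/\|A_ix\|$ on the unit sphere. Telescoping gives

$$\gamma_0^{\rm wr}\ge\log(1-\alpha\mu)+\int\mathbf E_i\log\|A_ix\|\,d\nu(x).\tag{11}$$

We show that $\nu$ concentrates at $\pm u$. Put $y=(u^\top x)^2$, $b_i=u^\top G_ix$ and $1+\epsilon_i=\|A_ix\|^{-2}$. Then $\mathbf E_ib_i=0$ and $\epsilon_i=O(h)$. Since $\mu$ is simple, $\mathbf E_i\epsilon_i\ge2gh(1-y)-Ch^2$ for some $g>0$.

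One step replaces $y$ by $y_+=(u^\top x-hb_i)^2(1+\epsilon_i)=y+O(h)$. Expanding, and absorbing the cross term by Young's inequality, gives

$$\mathbf E_i\,y_+-y\ge2gh\,y(1-y)-Ch^2y.\tag{12}$$

We now use stationarity three times.

1. Let $\mathcal I\subset\operatorname{int}\mathcal I'$ be compact subintervals of $(0,1)$. Test against a smooth nondecreasing function of $y$ whose derivative is at least $1$ on $\mathcal I$ and is supported in the interior of $\mathcal I'$. By (12), $\nu(y\in\mathcal I)\le Ch\,\nu(y\in\mathcal I')$. Iterating gives $\nu(y\in\mathcal I)=O(h^N)$ for every $N$.

2. Test against a smooth function that equals $y$ on $[0,\frac12]$ and is constant on $[\frac34,1]$. By (12) and the previous step, $\int_{y\le1/4}y\,d\nu=O(h^N)$ for every $N$.

3. The products of fewer than $d$ of the $G_i$, applied to $u$, span the space. Substitute $hG_i=I-A_i$. It follows that from any $x$ with $y\le1/8$, some word of length less than $d$ leads to $y\in[ch^{2d},1/4]$. That word has probability at least $n^{-d}$. Hence $ch^{2d}n^{-d}\,\nu(y\le1/8)\le d\int_{y\le1/4}y\,d\nu$.

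Together these show that $\nu(y\le1-t)=O(h^N)$ for every fixed $t>0$ and every $N$.

Finally, let $\varphi$ be a smooth function on the sphere that equals $\log|u^\top x|$ where $y\ge1/2$. By stationarity, we may add the mean one-step change of $\varphi$ to the integrand in (11). The new integrand is bounded, and where $y\ge3/4$ it equals

$$\mathbf E_i\log\Big(1-\frac{hb_i}{u^\top x}\Big)=-\frac{h^2}2\,\mathbf E_i\Big(\frac{u^\top G_ix}{u^\top x}\Big)^2+O(h^3).$$

Its integral is therefore $-\frac{h^2}2\mathbf E_i(u^\top G_iu)^2+o(h^2)$. Since $\mathbf E_i(u^\top H_iu)^2=\mu^2+\mathbf E_i(u^\top G_iu)^2$, this proves (10). $\square$
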